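# The Exact Power Envelope for Testing Noise Heterogeneity after a Slow First Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased kernel tests of the additive noise model assume a regression error of order $o(n^{-1/4})$ in $L^2$. We determine what any test can achieve when the error is larger. For Gaussian, Laplace and Student noise, every uniformly valid test has trivial power against every root-$n$ alternative. Among regular light-tailed laws, however, the Gaussian is the only one with this property. For the others we construct a kernel test that remains valid when the first stage converges arbitrarily slowly, and that still detects heteroskedasticity of order $n^{-1/2}$. For finite Gaussian location mixtures and a class of heavy-tailed laws we obtain the exact local power envelope. It is determined by the real and complex zeros of the characteristic function of the noise. It is the same for every first-stage rate strictly between $n^{-1/4}$ and $1$, and over Sobolev balls of every smoothness $0<s<d/4$.

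## 1 Introduction

The additive noise model states that $Y=m(X)+\epsilon$ with $\epsilon$ independent of $X$. It is checked by fitting a regression $\widehat m$ and testing whether the residual $R=Y-\widehat m(X)$ depends on $X$. The difficulty is that $R=\epsilon+\Delta(X)$, where $\Delta=m-\widehat m$, so the residual depends on $X$ even when the model is correct. Wornbard, Shen, Meunier and Gretton (2026) remove the first-order effect of $\Delta$ from the kernel covariance operator between $X$ and $R$. Their test operates at the root-$n$ scale provided that $\|\Delta\|_2=o_p(n^{-1/4})$. We ask how far this requirement can be relaxed, by their method or any other.

Existing theory does not settle the question. Balakrishnan et al. (2023) show that first-order debiasing is minimax optimal for several functionals when the first stage is a black box. Wang et al. (2008) and Kotekal and Kundu (2023) quantify how a rough mean obstructs inference on a variance function. These are worst-case bounds, and they leave open the possibility that most alternatives remain detectable.

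In the other direction, higher-order orthogonal moments tolerate slower polynomial rates (Mackey et al., 2018; Bonhomme et al., 2024). The closest result is that of Jin et al. (2025). In the partially linear model with independent non-Gaussian treatment noise, they reduce the bias to the $r$th power of the first-stage error, measured in a norm that strengthens with $r$. They also prove a barrier for Gaussian noise.

We find that with $L^2$ control there is no hierarchy of orders. Past $n^{-1/4}$, regression error can imitate every direction in the span of the translates of the noise density. What remains is carried by functions $\psi$ with $\mathbb E\psi(\epsilon+a)=0$ for all $a$. The basic examples are $e^{zy}$, where $z$ is a zero of $M(z)=\mathbb Ee^{z\epsilon}$. Under the null hypothesis,
$$
\mathbb E[g(X)e^{zR}]=\mathbb E[g(X)e^{z\Delta(X)}]\,M(z), \tag{1}
$$
so these features have no bias at all.

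Such functions are classical in the theory of completeness of location families (Mattner, 1993). They are instances of functional differencing (Bonhomme, 2012), and Xiao et al. (2026) use them in independent component analysis. Two obstacles stand between (1) and a valid test. The zeros must be located from contaminated residuals, and an $L^2$ bound on $\Delta$ gives no control of $e^{z\Delta}$. We overcome both by conditioning on the unordered noise values.

**Contributions.** We bound the local power of all valid tests, separately for each alternative (Theorem 1). We construct tests that need no first-stage rate (Theorem 2), and show that the two bounds coincide for three classes of noise laws (Theorem 3). We give a kernel test that requires no knowledge of the noise law (Theorem 4). Finally, we compute the exact transition at the rate $n^{-1/4}$ for Gaussian heteroskedasticity. We also show that no noise law escapes the barrier when treatment groups are compared after covariate adjustment.

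**Outline.** Section 2 defines the testing problem and Section 3 states the main results. Section 4 treats examples, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Problem Setup

We observe $n$ i.i.d. copies of $(X,Y)\in[0,1]^d\times\mathbb R$. Let $\mathcal N$ be the set of laws $P$ under which $Y=m_P(X)+\epsilon$, with $\epsilon$ centered and independent of $X$. The design and noise laws are otherwise unrestricted.

Following Balakrishnan et al. (2023), we condition on the training sample. The first stage $\widehat m_n$ is then a fixed function, and $R_i=Y_i-\widehat m_n(X_i)$. For an error level $\delta_n$, the null hypothesis is
$$
\mathcal N_n=\{P\in\mathcal N:\ \|m_P-\widehat m_n\|_{L^2(P_X)}\le\delta_n\}.
$$
Fix $\alpha\in(0,1)$. A sequence of possibly randomized tests $\phi_n$ is ***valid*** if $\limsup_n\sup_{P\in\mathcal N_n}\mathbb E_P\phi_n\le\alpha$. Power is measured near a reference law $P_0\in\mathcal N$.

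**Assumption 1 (Reference law).** Under $P_0$, $X$ is uniform, the regression function is $m_0$, and the noise has a density $f$ with finite variance. The first stage satisfies $\|\widehat m_n-m_0\|_2\le\delta_n/2$ and $\sup_n\|\widehat m_n-m_0\|_\infty<\infty$.

This allows $\widehat m_n=m_0$, so our negative results apply even when the fitted regression happens to be perfect.

A ***local alternative*** with score $h$ is a sequence of laws $P_{n,h}$ with uniform design whose densities satisfy
$$
\sqrt n\,(\sqrt{p_{n,h}}-\sqrt{p_0})\to \tfrac12h\sqrt{p_0}\quad\text{in }L^2 .
$$
We regard $h$ as a function of $X$ and $\epsilon=Y-m_0(X)$. Then $h\in L^2([0,1]^d)\otimes L^2_0(f)$, where $L^2_0$ denotes the centered functions. The ***power envelope*** is
$$
\beta(h)=\sup_{(\phi_n)\text{ valid}}\ \limsup_n\ \mathbb E_{P_{n,h}}\phi_n .
$$

The main examples are the ***scale alternatives***
$$
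Y=m_0(X)+\exp\{\gamma(X)/(2\sqrt n)\}\,\epsilon, \tag{2}
$$
where $\gamma$ is bounded and not almost everywhere constant. Whenever we use them, we assume that $f$ is absolutely continuous and that $\varsigma(y)=-1-yf'(y)/f(y)$ lies in $L^2(f)$. Their score is $h=\gamma(x)\varsigma(y)/2$.

We write $\Phi$ for the standard normal distribution function, $z_{1-\alpha}$ for its $(1-\alpha)$-quantile, and $\mathbb P_n$ for the sample average.

## 3 Power Envelope

Two subspaces of $L_0^2(f)$ govern the answer. The first requires the translates of $f$ to be square integrable.

**Assumption 2 (Square-integrable shifts).** The density $f$ is positive, and the $L^2(f)$ norm of $\ell_a=f(\cdot-a)/f$ is bounded on bounded sets of $a$.

Under this assumption, define the closed subspace
$$
\mathcal A_f=\{\psi\in L^2(f):\ \mathbb E_f\,\psi(\epsilon+a)=0\text{ for all }a\in\mathbb R\}=\{\ell_a:a\in\mathbb R\}^\perp .
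$$

The second subspace is defined for every $f$. Call $y^je^{zy}$, with $z\in\mathbb C$, a ***null exponential*** if $y^ie^{zy}$ has mean zero under $f$ and lies in $L^p(f)$ for some $p>2$, for every $0\le i\le j$. When $M$ is entire, this says that $z$ is a zero of $M$ of order greater than $j$. Let $\mathcal E_f$ be the closed span of the real and imaginary parts of the null exponentials. Under Assumption 2, the binomial formula gives $\mathcal E_f\subseteq\mathcal A_f$.

Let $\Pi_{\mathcal A}$ and $\Pi_{\mathcal E}$ be the orthogonal projections of $L^2(P_0)$ onto $L^2_0([0,1]^d)\otimes\mathcal A_f$ and $L^2_0([0,1]^d)\otimes\mathcal E_f$.

**Intuition about the lost directions.** Cut the cube into cells so small that most observations are alone in theirs. Shift the regression function by $a$ on a fraction $g(x)/\sqrt n$ of the cells near $x$. This costs $O(n^{-1/4})$ in $L^2$ for every fixed $a$. The data then resemble a local alternative with score $g(x)\{\ell_a(y)-1\}$. Negative values of $g$ are obtained by adding a constant to $g$ and compensating in the unknown noise law. All these directions, and hence their span, become unidentifiable at the same rate.

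### 3.1 Matching bounds on local power

**Theorem 1 (Upper bound).** *Suppose Assumptions 1 and 2 hold and $n^{1/4}\delta_n\to\infty$. Then, for every local alternative,*
$$
\beta(h)\le\Phi(\|\Pi_{\mathcal A}h\|-z_{1-\alpha}).
$$

**Theorem 2 (Power without a first-stage rate).** *Suppose Assumption 1 holds and $\delta_n\to0$. Then, for every local alternative,*
$$
\beta(h)\ge\Phi(\|\Pi_{\mathcal E}h\|-z_{1-\alpha}).
$$
*The tests that approach this value are functions of $(X_i,R_i)_{i\le n}$ that do not depend on $\delta_n$.*

These tests are tuned to $f$ and $h$, but they are valid for all noise laws and all designs.

**Theorem 3 (Exact envelope).** *Let $f$ be one of the following.*

- *(G) A finite location mixture of Gaussian densities with a common variance.*
- *(P) A density with $f(y)\asymp(1+|y|)^{-\nu}$ on $\mathbb R$, $\nu>3$, whose characteristic function has only isolated real zeros, if any.*
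- *(L) A Laplace density.*

*Then Assumption 2 holds and $\mathcal A_f=\mathcal E_f$. Hence, under Assumption 1, if $n^{1/4}\delta_n\to\infty$ and $\delta_n\to0$,*
$$
\beta(h)=\Phi(\|\Pi_{\mathcal A}h\|-z_{1-\alpha}). \tag{3}
$$

The right side of (3) does not involve $\delta_n$. A guarantee of $n^{-1/4}\log n$ on the first stage is worth exactly as much as a guarantee of $1/\log\log n$.

**Corollary 1 (Which noise laws lose all power).** *Suppose Assumption 1 holds, $n^{1/4}\delta_n\to\infty$ and $\delta_n\to0$.*

1. *If $f$ is Gaussian, Laplace, or Student with more than two degrees of freedom, then $\beta(h)=\alpha$ for every local alternative.*
2. *If $f$ is not Gaussian and $\mathbb E_f\exp(|\epsilon|^{1+\eta})<\infty$ for some $\eta>0$, then $\beta(h)>\alpha$ for every scale alternative, and $\beta(ch)\to1$ as $c\to\infty$.*

The loss of power is not an artifact of treating the first stage as a black box. Let $\mathcal S(s,B)$ consist of the laws in $\mathcal N$ with uniform design, Sobolev norm $\|m_P\|_{H^s}\le B$, and noise variance at most $B$.

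**Corollary 2 (Sobolev regression functions).** *Let $0<s<d/4$ and let $f$ be as in Theorem 3. Suppose that $m_0$ is bounded, $\|m_0\|_{H^s}<B$ and $\operatorname{Var}_f(\epsilon)<B$. Among all tests based on $(X_i,Y_i)_{i\le n}$ that have asymptotic level $\alpha$ uniformly over $\mathcal S(s,B)$, the power envelope is again (3).*

**Remark 1 (The other nuisance requirements).** Wornbard et al. (2026) also assume that the first stage is consistent in the supremum norm. In case (G) this does not help. With $\widehat m_n=m_0$, Theorem 1 holds for tests that keep their level only along null sequences in $\mathcal N_n$ with $\|\Delta\|_\infty\to0$. Smoothness of their second nuisance function, the conditional mean of the derivative feature, does not help either, since it is constant under every null law.

### 3.2 A kernel test that needs no first-stage rate

We now remove the dependence of the test on $f$ and $h$. Let $k$ be a bounded, measurable, characteristic kernel on $[0,1]^d$, with separable RKHS $\mathcal H_k$ and feature map $\varphi_k$. For $\rho>0$, let $\mathcal H_\rho$ be the Hardy space of real power series $F(z)=\sum_jc_jz^j$ with $\|F\|^2=\sum_jc_j^2\rho^{2j}<\infty$. We use the residual feature $\varphi(y)=(z\mapsto e^{zy})$. Put
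$$
\widehat M=\mathbb P_n\varphi(R),\qquad
\widehat\Psi_n=\frac1n\sum_{i=1}^n\{\varphi_k(X_i)-\mathbb P_n\varphi_k(X)\}\otimes\varphi(R_i).
$$
Identity (1) suggests that the bias of $\widehat\Psi_n$ is a multiple of $\widehat M$, in the sense of products of power series. We therefore define
$$
T_n^2=\min_{q\in\mathcal H_k\otimes\mathcal H_\rho}\left\{n\|\widehat\Psi_n-\widehat Mq\|^2+\|q\|^2\right\}. \tag{4}
$$

For this feature map, the population version of the correction of Wornbard et al. (2026) subtracts, under the null, a term $M(z)\,zq_1$ with $q_1\in\mathcal H_k$. Statistic (4) allows every power of $z$. It equals $n$ times the usual HSIC V-statistic with residual kernel
$$
\langle\varphi(u),(I+n\mathsf M\mathsf M^*)^{-1}\varphi(v)\rangle ,
$$
where $\mathsf M$ is multiplication by $\widehat M$.

Let $T_n^\sigma$ be the statistic computed after a uniformly random permutation $\sigma$ of the residuals. Fix a tail bound $K$ and a tolerance $\tau>0$. The test rejects when
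$$
\mathbb P_ne^{5\rho|R|}\le K\qquad\text{and}\qquad \mathbb P_\sigma(T_n^\sigma\ge T_n-\tau)\le\alpha. \tag{5}
$$

**Theorem 4 (Validity and local power).**

1. *The test (5) is valid for every sequence $\delta_n\to0$.*
2. *Suppose also that Assumption 1 holds, that $\mathbb E_fe^{5\rho|\epsilon|}<K$, and that $M$ has a zero in $|z|<\rho$ and none on $|z|=\rho$. Let $\mathsf P_M$ be the projection onto $(M\mathcal H_\rho)^\perp$, and put*
$$
\Gamma=\{\varphi_k(X)-\mathbb E_0\varphi_k(X)\}\otimes\mathsf P_M\varphi(\epsilon).
$$
*Let $\mathbb H$ be centered Gaussian with the covariance of $\Gamma$, and let $\zeta$ be the $(1-\alpha)$-quantile of $\|\mathbb H\|$. The power under $P_{n,h}$ converges to*
$$
\mathbb P\big(\|\mathbb H+\mathbb E_0[h\Gamma]\|>\zeta+\tau\big).
$$
*The drift $\mathbb E_0[h\Gamma]$ is nonzero for every scale alternative.*

**When does the power statement apply?** For each law in part 2 of Corollary 1, it applies for all sufficiently large $\rho$ outside a discrete set, once $K$ is large enough. The limiting power then tends to one with the amplitude of $\gamma$.

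## 4 Examples

**Gaussian heteroskedasticity at the critical rate.** The first simulation of Wornbard et al. (2026) uses Gaussian noise with an $X$-dependent scale. For this model we can follow the envelope through the transition.

**Proposition 1 (Critical window).** *Let $f$ be standard normal, $\widehat m_n=m_0$, and $n^{1/4}\delta_n\to c\in(0,\infty)$. Let $\lambda$ solve $\mathbb E_0(\gamma(X)-\lambda)_+=c^2$. For the alternative (2),*
$$
\beta(h)=\Phi\Big(\sqrt{\tfrac12\operatorname{Var}_0\{\gamma(X)\wedge\lambda\}}-z_{1-\alpha}\Big).
$$

Regression error thus conceals the top of the variance profile. The power is trivial exactly when $c^2\ge\mathbb E_0\gamma-\operatorname{ess\,inf}\gamma$. Every $c>0$ costs power, so even replacing $o(n^{-1/4})$ by $O(n^{-1/4})$ has a price.

**Bimodal noise.** Let $f$ be the equal mixture of $N(-\mu,1)$ and $N(\mu,1)$, and put $t=\pi/(2\mu)$. Then $M(z)=\cosh(\mu z)e^{z^2/2}$, so $\cos(ty)\in\mathcal E_f$. Direct calculation gives
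$$
\mathbb E_f[\varsigma(\epsilon)\cos(t\epsilon)]=-\mu te^{-t^2/2},\qquad \mathbb E_f\cos^2(t\epsilon)=\tfrac12(1-e^{-2t^2}).
$$
Moreover $\|\varsigma\|^2\le\mu^2+2$, which is the information for scale when the mixture label is observed. The projection onto $\mathcal E_f$ therefore retains at least the fraction
$$
\frac{\mu^2}{\mu^2+2}\cdot\frac{t^2}{\sinh t^2}
$$
of the Fisher information for scale. This exceeds $0.8$ at $\mu=3$ and tends to one as $\mu\to\infty$, however slow the first stage is.

**Treatment groups with additional covariates.** In the second setting of Wornbard et al. (2026), $W=(X,T)$ with $X$ binary. The null hypothesis says only that $Y-\mathbb E[Y\mid W]$ is independent of $X$. The factorization (1) is then unavailable, and no noise law escapes. Take $X$ to be a fair coin and $T$ to be independent and uniform on $[0,1]$. Define validity as in Section 2, with this null hypothesis and $\widehat m_n=m_0$.

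**Proposition 2 (No escape after covariate adjustment).** *Under the alternative, let $Y-m_0(W)$ have a centered law $F_{n,X}$ given $W$. Suppose that $\delta_n\to0$ and*
$$
\int(1+y^2)\,d|F_{n,0}-F_{n,1}|=o(\delta_n^2).
$$
*Then every valid test has limiting power at most $\alpha$.*

When $n^{1/4}\delta_n\to\infty$, the Cauchy–Schwarz inequality shows that this covers all pairs of group laws at Hellinger distance $O(n^{-1/2})$ with bounded fourth moments.

## 5 Discussion

The requirement $\|\Delta\|_2=o(n^{-1/4})$ is sharp in a strong sense for Gaussian, Laplace and Student noise. Slightly beyond it, no root-$n$ alternative can be detected. For non-Gaussian light-tailed noise, a consistent first stage suffices to detect root-$n$ heteroskedasticity.

Several questions remain. We have proved $\mathcal A_f=\mathcal E_f$ only for the classes in Theorem 3, and outside them our two bounds may differ. The equality is a problem of spectral synthesis, whose analogue in the Fock space can fail (Belov and Borichev, 2017). Our results concern a scalar response and an $L^2$ rate, and a polynomial rate in a stronger norm defines a different problem. They are also asymptotic, and we have not simulated the test (5). If the zeros of $M$ are far from the origin, the surviving information may be very small.

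## A Guide to appendix

Appendix B states the classical results that we use. Appendix C constructs the least favorable null laws and proves Theorem 1. Appendix D compares statistics computed from residuals with their oracle versions, and Appendix E uses this comparison to prove Theorems 2 and 4. Appendix F proves Theorem 3 and the corollaries. Appendix G proves the two propositions. The constant $C$ does not depend on $n$ and may change from line to line.

## B Background

**(B1) Local asymptotic normality** (van der Vaart, 1998, Chapters 6 and 15 and Lemma 25.14). The laws $P_{n,h}^n$ and $P_0^n$ are mutually contiguous. Tests with limiting size at most $\alpha$ under $P_{n,u}$ have limiting power at most $\Phi(\|h-u\|-z_{1-\alpha})$ under $P_{n,h}$. Let $\Gamma$ be centered and square integrable under $P_0$, with values in a separable Hilbert space. Under $P_{n,h}$, $\sqrt n\,\mathbb P_n\Gamma$ is asymptotically Gaussian with mean $\mathbb E_0[h\Gamma]$ and the covariance of $\Gamma$.

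**(B2) Random permutations** (Hoeffding, 1951). Let $(d_{ij})$ be an $n\times n$ array with zero row and column sums, and let $\sigma$ be a uniform permutation. Then $\sum_id_{i\sigma(i)}$ has mean zero and variance $(n-1)^{-1}\sum_{ij}d_{ij}^2$. It is asymptotically normal if this variance converges and $\max_{ij}|d_{ij}|\to0$.

Apply the variance formula coordinatewise to $d_{ij}=n^{-1/2}(B_i-\bar B)(v_j-\bar v)$, where $B_i$ are operators between Hilbert spaces, $v_j$ are vectors, and bars denote averages. For $n\geq 2$ this gives
$$
\mathbb E_\sigma\Big\|\frac1{\sqrt n}\sum_iB_i(v_{\sigma(i)}-\bar v)\Big\|^2\le2\Big(\frac1n\sum_i\|B_i\|^2\Big)\Big(\frac1n\sum_j\|v_j\|^2\Big). \tag{6}
$$

**(B3) Spectral synthesis** (Schwartz, 1947). Give $C(\mathbb R;\mathbb C)$ the topology of locally uniform convergence. Every closed translation-invariant subspace is the closed span of the functions $y^je^{zy}$ that it contains.

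**(B4) Wiener's lemma with a weight** (Reiter and Stegeman, 2000). Let $a\ge0$, and let $F$ be the Fourier transform of an element of $L^1((1+|y|)^ady)$. If $\theta\in C_c^\infty$ is supported in $\{F\ne0\}$, then $\theta/F$ is the Fourier transform of an element of the same space.

**(B5) Zero-free moment generating functions.** A zero-free entire function of finite order is the exponential of a polynomial (Hadamard). If it is a moment generating function, the polynomial has degree at most two (Marcinkiewicz, 1939).

## C Least favorable null laws

We combine a random regression function, as in Wang et al. (2008), with the second-moment method of Ingster and Suslina (2003).

**Lemma 1 (Imitating a local alternative).** *Let $P_0$ be as in Assumption 1 and let Assumption 2 hold. Let*
$$
u(x,y)=b(y)+\sum_{k=1}^rg_k(x)\{\ell_{a_k}(y)-1\}, \tag{7}
$$
*where $b\in L^2_0(f)$ is bounded, the $g_k\ge0$ are continuous, and the $a_k$ are distinct and nonzero. There are sets $\mathcal Q_n\subset\mathcal N$ of laws with uniform design that have the following properties.*

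1. *Uniformly over $Q\in\mathcal Q_n$, the noise variance tends to $\operatorname{Var}_f(\epsilon)$, $\|m_Q-m_0\|_{H^s}\to0$ for each $0<s<d/4$, and*
$$
\sqrt n\,\|m_Q-m_0\|_2^2\le\sum_ka_k^2\!\int\! g_k+o(1),\qquad\|m_Q-m_0\|_\infty\le\max_k|a_k|+o(1).
$$
2. *Tests with asymptotic level $\alpha$ uniformly over $\mathcal Q_n$ have limiting power at most $\Phi(\|h-u\|-z_{1-\alpha})$ under $P_{n,h}$.*

*Proof.* **Construction.** Put $t=n^{-1/2}$. Divide the cube into $N=\lceil(n\log n)^{1/d}\rceil^d$ congruent cubes $I_j$ with centers $x_j$. Choose smooth functions $0\le\chi_j\le1$ supported in the interior of $I_j$. We may take $\chi_j=1$ outside a fraction $O(1/\log n)$ of $I_j$, with derivatives of order $i\le d$ bounded by $C(N^{1/d}\log n)^i$.

Let $\omega_1,\dots,\omega_N$ be independent, with $\omega_j=a_k$ with probability $tg_k(x_j)$ and $\omega_j=0$ otherwise. Put $D_\omega=\sum_j\omega_j\chi_j$. Under $Q_\omega$, let $X$ be uniform and
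$$
Y=m_0(X)+D_\omega(X)+e,
$$
where $e$ is independent of $X$ and has density $f_n=(1+tb)f$. For large $n$ this defines a law in $\mathcal N$. Its regression function is $m_0+D_\omega+t\,\mathbb E_f[\epsilon b(\epsilon)]$, and its noise variance is $\operatorname{Var}_f(\epsilon)+O(t)$.

**Size of the perturbation.** The variable $\Omega=\sqrt n\,N^{-1}\sum_j\omega_j^2$ has mean tending to $\sum_ka_k^2\int g_k$ and variance at most $C\sqrt n/N$. Let $\mathcal Q_n$ consist of those $Q_\omega$ with $\Omega\le\mathbb E\Omega+n^{-1/8}$. By Chebyshev's inequality, $Q_\omega\in\mathcal Q_n$ with probability tending to one.

On $\mathcal Q_n$ we have $\|D_\omega\|_2^2\le t\Omega$ and $\|D_\omega\|_{H^d}^2\le Ct(N^{1/d}\log n)^{2d}$. Interpolation gives
$$
\|D_\omega\|_{H^s}\le Cn^{-1/4}(N^{1/d}\log n)^s,
$$
which tends to zero for $s<d/4$. This proves part 1.

**The averaged law.** Let $L_a=f_n(\cdot-a)/f$. On $I_j$, the density of $Q_\omega$ with respect to $P_0$ is $q_\omega=L_{\omega_j\chi_j(x)}(y)$. Its mean over $\omega$ is $\bar q=1+tu_n$, where
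$$
u_n(x,y)=b(y)+\sum_kg_k(x_j)\{L_{a_k\chi_j(x)}(y)-L_0(y)\},\qquad x\in I_j.
$$
By Assumption 2, the functions $L_a$ that occur are bounded in $L^2(f)$, and $\|L_a-\ell_a\|\le Ct$. The $g_k$ are uniformly continuous, and $\sum_j\chi_j=1$ outside a set of vanishing measure. Hence $u_n\to u$ in $L^2(P_0)$. It follows that
$$
\sqrt n(\sqrt{\bar q}-1)=\frac{u_n}{1+\sqrt{\bar q}}\to\frac u2\quad\text{in }L^2(P_0).
$$
Thus the law $\bar Q$ with density $\bar q$ is a local alternative with score $u$. Also $\bar q\ge(1-Ct)L_0\ge1/2$ for large $n$.

**The mixture is close to a product.** Let $\omega'$ be an independent copy of $\omega$, and put
$$
\kappa_j=N\int_{I_j\times\mathbb R}\frac{(q_\omega-\bar q)(q_{\omega'}-\bar q)}{\bar q}\,dP_0,\qquad
s_j(\omega_j)^2=N\int_{I_j\times\mathbb R}(q_\omega-\bar q)^2dP_0 .
$$
The $\kappa_j$ are independent and centered, and $|\kappa_j|\le2s_j(\omega_j)s_j(\omega_j')$. We have $s_j\le C$, $s_j(0)\le Ct$ and $\mathbb P(\omega_j\ne0)\le Ct$. Therefore $|\kappa_j|\le C$ and $\mathbb E\kappa_j^2\le Ct^2$. Since $n\le N$,
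$$
1+\chi^2(\mathbb EQ_\omega^n\,\|\,\bar Q^n)=\mathbb E\Big(1+\frac1N\sum_j\kappa_j\Big)^n\le\prod_j\mathbb Ee^{n\kappa_j/N}\le\Big(1+\frac{Cn^2t^2}{N^2}\Big)^N\le e^{Cn/N}\to1.
$$
A test with asymptotic level $\alpha$ over $\mathcal Q_n$ therefore has limiting size at most $\alpha$ under $\bar Q$. Part 2 follows from (B1). ∎

**Proof of Theorem 1.** Let $\mathcal B$ be the closed span of the functions $\ell_a-1$. Then $L^2_0(f)=\mathcal A_f\oplus\mathcal B$, so
$$
h-\Pi_{\mathcal A}h\in(1\otimes\mathcal A_f)\oplus\big(L^2([0,1]^d)\otimes\mathcal B\big).
$$
It can therefore be approximated by functions of the form (7) with $b\in L^2_0(f)$ and continuous $g_k$ of either sign. Adding a constant $c$ to $g_k$ and subtracting $c(\ell_{a_k}-1)$ from $b$ leaves $u$ unchanged, so we may take $g_k\ge0$. We then approximate $b$ by a bounded centered function.

For each $\eta>0$ this gives $u$ as in Lemma 1 with $\|h-u\|\le\|\Pi_{\mathcal A}h\|+\eta$. For large $n$ and $Q\in\mathcal Q_n$,
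$$
\|m_Q-\widehat m_n\|_2\le\delta_n/2+Cn^{-1/4}\le\delta_n,
$$
so $\mathcal Q_n\subset\mathcal N_n$. Apply Lemma 1 and let $\eta\to0$. ∎

**Proof of Remark 1.** In case (G), the map $a\mapsto\mathbb E_f\psi(\epsilon+a)$ is entire for every $\psi\in L^2(f)$. If it vanishes on $[-\eta,\eta]$, it vanishes everywhere. Hence the functions $\ell_a-1$ with $|a|\le\eta$ already span $\mathcal B$, and we may take $|a_k|\le\eta$ in the preceding proof.

Let $\alpha(\eta)$ be the limiting size of the test over the laws in $\mathcal N_n$ with $\|\Delta\|_\infty\le2\eta$. The bound of Theorem 1 then holds with $\alpha(\eta)$ in place of $\alpha$. Finally $\lim_{\eta\downarrow0}\alpha(\eta)\le\alpha$, since otherwise a diagonal sequence of null laws with $\|\Delta\|_\infty\to0$ would violate the level. ∎

## D Comparison with oracle statistics

Let $A$ be a bounded operator on a separable real Hilbert space. Put $U(y)=e^{yA}$, and let $\varphi(y)=U(y)\varphi(0)$ be a feature map, so that $\varphi(y+a)=U(a)\varphi(y)$. Let $w\ge\max(1,\|U\|)$ be continuous, with $w(y+a)\le w(y)w(a)$ and $w(y)\to\infty$ as $|y|\to\infty$. For $p>2$ and $K<\infty$, define the observable event
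$$
G_n=\{\mathbb P_nw(R)^p\le K\}.
$$
A stochastic order statement holds *on $G_n$* if it holds after multiplication by the indicator of $G_n$.

Let $g$ be a bounded measurable map from $[0,1]^d$ into a separable Hilbert space. Write
$$
g_i=g(X_i)-\mathbb P_ng,\qquad \Delta_i=\Delta(X_i),\qquad D_i=U(\Delta_i)-I,\qquad \bar\varphi=\mathbb P_n\varphi(\epsilon),
$$
$$
S=\frac1{\sqrt n}\sum_ig_i\otimes\varphi(R_i),\qquad S_0=\frac1{\sqrt n}\sum_ig_i\otimes\varphi(\epsilon_i).
$$
Define $S^\sigma$ and $S_0^\sigma$ in the same way from $R_{\sigma(i)}$ and $\epsilon_{\sigma(i)}$, where $\sigma$ is an independent uniform permutation.

**Lemma 2 (Residual expansion).** *Let $\delta_n\to0$, and let the data come from any sequence $Q_n\in\mathcal N_n$. On $G_n$,*
$$
\mathbb P_nw(\epsilon)^p+\mathbb P_nw(\Delta)^p=O_p(1),\qquad\mathbb P_n\|D\|^2=o_p(1), \tag{8}
$$
$$
\sqrt n\,\mathbb P_n\varphi(R)=(I+\mathbb P_nD)\sqrt n\,\bar\varphi+o_p(1), \tag{9}
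$$
$$
S=S_0+\frac1n\sum_ig_i\otimes D_i\sqrt n\,\bar\varphi+o_p(1), \tag{10}
$$
$$
S^\sigma=S_0^\sigma+o_p(1),\qquad\|S_0\|+\|S_0^\sigma\|=O_p(1). \tag{11}
$$

*Proof.* **Moments of the noise.** Write $w_L=\sup_{|a|\le L}w(a)$. Consider the share of $\sum_iw(\epsilon_i)^p$ contributed by indices with $|\Delta_i|>1$. The sequences $(\epsilon_i)$ and $(\Delta_i)$ are independent, so this share has expectation $Q_n(|\Delta|>1)\le\delta_n^2$. It is therefore at most $1/2$ with probability tending to one. For the remaining indices, $w(\epsilon_i)\le w_1w(R_i)$. Hence on $G_n$, outside an event of vanishing probability,
$$
\mathbb P_nw(\epsilon)^p\le K':=2w_1^pK .
$$

**Moments of the regression error.** Fix $\eta>0$, and choose $L$ such that $w^p\ge2K'/\eta$ outside $[-L,L]$. When the last display holds, at most a fraction $\eta/2$ of the $\epsilon_i$ lie outside $[-L,L]$. Along those $n$ with $Q_n(|\epsilon|>L)>\eta$, Chebyshev's inequality therefore shows that $G_n$ has vanishing probability.

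Along the other $n$, repeat the previous argument with $\epsilon$ and $\Delta$ exchanged. It gives $\mathbb P_nw(\Delta)^p\le2w_L^pK$ on $G_n$, except with probability at most $2\eta$. This proves the first part of (8).

For the second part, Hölder's inequality gives
$$
\mathbb P_n\|D\|^2\le\sup_{|a|\le\eta}\|U(a)-I\|^2+4\{\mathbb P_nw(\Delta)^p\}^{2/p}\{\mathbb P_n(|\Delta|>\eta)\}^{1-2/p}.
$$
The last factor is $o_p(1)$, and $\eta$ is arbitrary.

**Expansions.** Let $\mathcal F_n$ be generated by $X_1,\dots,X_n$ and the order statistics of the noise. Given $\mathcal F_n$, the noise values are assigned to the indices by a uniform permutation. The variable
$$
v_n=\mathbb P_n\|D\|^2\cdot\mathbb P_n\|\varphi(\epsilon)\|^2
$$
is $\mathcal F_n$-measurable, and it is $o_p(1)$ on $G_n$ by (8). Although $G_n\notin\mathcal F_n$ in general, any $Z$ with $\mathbb E[\|Z\|^2\mid\mathcal F_n]\le Cv_n$ satisfies
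$$
\mathbb P(\|Z\|>\eta,\,G_n)\le\mathbb P(v_n>\eta^3,\,G_n)+C\eta .
$$
Such a $Z$ is thus $o_p(1)$ on $G_n$.

Now $\varphi(R_i)=\varphi(\epsilon_i)+D_i\varphi(\epsilon_i)$. The remainders in (9) and (10) therefore equal
$$
\frac1{\sqrt n}\sum_iB_i\{\varphi(\epsilon_i)-\bar\varphi\},
$$
with $B_iv=D_iv$ and $B_iv=g_i\otimes D_iv$ respectively. By (6), both have conditional second moment at most $Cv_n$.

Since $\sum_ig_i=0$, (6) also gives
$$
\mathbb E_\sigma\|S^\sigma-S_0^\sigma\|^2\le \frac Cn\sum_i\|D_i\varphi(\epsilon_i)\|^2,
$$
whose expectation given $\mathcal F_n$ is at most $Cv_n$. Finally, $S_0$ and $S_0^\sigma$ have conditional second moments at most $C\,\mathbb P_n\|\varphi(\epsilon)\|^2$, which is $O_p(1)$ on $G_n$. This proves (11). ∎

**Lemma 3 (Permutation calibration).** *Let the data come from a sequence of laws in $\mathcal N$, and let $G_n'$ be events determined by the data. Let $t_n$ be a function of $(X_i,\epsilon_i)_{i\le n}$, and let $t_n^\sigma$ be its value at $(X_i,\epsilon_{\sigma(i)})_{i\le n}$. Suppose that $T_n\le t_n+o_p(1)$ and $T_n^\sigma=t_n^\sigma+o_p(1)$ on $G_n'$. Then, for each $\tau>0$,*
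$$
\limsup_n\ \mathbb P\big\{G_n',\ \mathbb P_\sigma(T_n^\sigma\ge T_n-\tau)\le\alpha\big\}\le\alpha .
$$

*Proof.* The variable $p_n=\mathbb P_\sigma(t_n^\sigma\ge t_n)$ is an exact permutation $p$-value, so $\mathbb P(p_n\le a)\le a$ for all $a\geq 0$. Whenever $T_n\le t_n+\tau/2$,
$$
p_n\le\mathbb P_\sigma(T_n^\sigma\ge T_n-\tau)+\mathbb P_\sigma(T_n^\sigma<t_n^\sigma-\tau/2).
$$
The last term is $o_p(1)$ on $G_n'$ by Markov's inequality. ∎

**Lemma 4 (Behavior at the reference law).** *Suppose Assumption 1 holds, $\delta_n\to0$ and $\mathbb E_fw^p<K$. Put $\Gamma_0=\{g(X)-\mathbb E_0g\}\otimes\{\varphi(\epsilon)-\mathbb E_f\varphi\}$. The following hold under $P_0$ and under every $P_{n,h}$.*

1. *The probability of $G_n$ tends to one.*
2. *$S_0=\sqrt n\,\mathbb P_n\Gamma_0+o_p(1)$.*
3. *The conditional law of $S_0^\sigma$ given the data converges weakly, in probability, to the centered Gaussian law with the covariance of $\Gamma_0$.*

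*Proof.* By contiguity it suffices to work under $P_0$. There $\Delta$ is uniformly bounded and tends to zero in probability. Dominated convergence gives $\mathbb E_0|w(R)^p-w(\epsilon)^p|\to0$, and part 1 follows from the law of large numbers. The remainder in part 2 is $\sqrt n$ times the tensor product of two centered averages, and is $O_p(n^{-1/2})$.

For part 3, $g$ is bounded and $\max_i\|\varphi(\epsilon_i)\|=o(\sqrt n)$ almost surely. So (B2) gives convergence of every linear functional. The conditional covariance of $S_0^\sigma$ is $n/(n-1)$ times the tensor product of the two empirical covariance operators. It converges almost surely in trace norm, which gives tightness. ∎

## E Tests that need no first-stage rate

**Proof of Theorem 2.** If $\Pi_{\mathcal E}h=0$, take $\phi_n\equiv\alpha$. Otherwise fix $\eta>0$. There is a finite-dimensional translation-invariant space $V$, spanned by real and imaginary parts of null exponentials, with the following property. For a basis $\varphi=(\psi_1,\dots,\psi_r)^\top$ of $V$ and some bounded $g:[0,1]^d\to\mathbb R^r$ with $\int g=0$, the function $\Gamma=g(x)^\top\varphi(y)$ satisfies
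$$
\|\Gamma\|=1,\qquad\langle\Gamma,h\rangle\ge\|\Pi_{\mathcal E}h\|-\eta .
$$

Since $V$ is closed under differentiation, $\varphi(y)=e^{yA}\varphi(0)$ for some matrix $A$. Choose $a_1,\dots,a_r$ such that the vectors $\varphi(a_i)$ form a basis of $\mathbb R^r$. The identity $U(y)\varphi(a_i)=U(a_i)\varphi(y)$ shows that $\|U(y)\|\le C\|\varphi(y)\|$. Hence
$$
w(y)=\max\{\|U(y)\|,(1+|y|)^{1/2}\}
$$
meets the conditions of Appendix D and lies in $L^p(f)$ for some $p\in(2,4]$. Take $K>\mathbb E_fw^p$.

Let $T_n=\operatorname{tr}S=n^{-1/2}\sum_ig_i^\top\varphi(R_i)$ and $T_n^\sigma=\operatorname{tr}S^\sigma$. For a constant $K_1$, put
$$
G_n'=G_n\cap\{\sqrt n\,\|\mathbb P_n\varphi(R)\|\le K_1\}.
$$
Reject when $G_n'$ holds and $\mathbb P_\sigma(T_n^\sigma\ge T_n-\tau)\le\alpha$.

*Validity.* Take any sequence in $\mathcal N_n$. On $G_n'$, (8) and (9) give $\sqrt n\,\bar\varphi=O_p(1)$. Then (10) gives $S=S_0+o_p(1)$. By (11), Lemma 3 applies with $t_n=\operatorname{tr}S_0$. As the sequence was arbitrary, the test is valid.

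*Power.* Under $P_0$ we have $\mathbb E_f\varphi=0$, so $\sqrt n\,\bar\varphi=O_p(1)$. Lemmas 2 and 4 give
$$
\sqrt n\,\mathbb P_n\varphi(R)=\sqrt n\,\bar\varphi+o_p(1),\qquad T_n=\sqrt n\,\mathbb P_n\Gamma+o_p(1).
$$
They also show that the permutation law of $T_n^\sigma$ converges to $N(0,1)$. These statements persist under $P_{n,h}$ by contiguity. For large $K_1$, (B1) shows that the power is at least
$$
\Phi(\langle\Gamma,h\rangle-\tau-z_{1-\alpha})-\eta-o(1).
$$
Let $\eta,\tau\to0$. ∎

**Proof of Theorem 4.** Apply Appendix D in the space $\mathcal H_{2\rho}$. Take $A$ to be multiplication by $z$, $w(y)=e^{2\rho|y|}$, $p=5/2$ and $g=\varphi_k$. Then $G_n$ is the first event in (5), and $S=\sqrt n\,\widehat\Psi_n$.

Below, $\|\cdot\|$ refers to radius $\rho$, and $\|\cdot\|_\infty$ is the supremum over $|z|\le\rho$. Both are at most twice the norm at radius $2\rho$. The norm $\|\cdot\|$ is the $L^2$ norm on the circle $|z|=\rho$, so $\|Fq\|\le\|F\|_\infty\|q\|$.

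For a bounded power series $F$, define the norm
$$
N_F(Z)=\min_q\big(\|Z-Fq\|^2+\|q\|^2\big)^{1/2}.
$$
It satisfies $N_F(Z)\le\|Z\|$ and $N_F(Fq)\le\|q\|$.

Suppose that $F=VF_0+E$ with $\|V-1\|_\infty+\|E\|_\infty\le\eta\le1/2$. Substituting $Vq$ for $q$ gives $N_{F_0}\le(1+2\eta)N_F$. The same argument applied to $F_0=V^{-1}F-V^{-1}E$ gives $N_F\le(1+4\eta)N_{F_0}$. Hence
$$
|N_F(Z)-N_{F_0}(Z)|\le4\eta\|Z\|. \tag{12}
$$

*Validity.* Take any sequence in $\mathcal N_n$ and work on $G_n$. Put
$$
F=\sqrt n\,\widehat M,\qquad F_0=\sqrt n\,\bar\varphi,\qquad V(z)=\mathbb P_ne^{z\Delta}.
$$
Then $T_n=N_F(S)$ and $T_n^\sigma=N_F(S^\sigma)$. By (8) and (9), inequality (12) holds with $\eta=o_p(1)$.

Let $q_n=n^{-1}\sum_ig_i\otimes(e^{z\Delta_i}-1)$, which is $o_p(1)$ by (8). By (9) and (10),
$$
S-S_0=F_0q_n+o_p(1)=F\cdot(q_n/V)+o_p(1).
$$
Thus $N_F(S-S_0)=o_p(1)$. Together with (11) and (12), this gives
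$$
T_n=N_{F_0}(S_0)+o_p(1),\qquad T_n^\sigma=N_{F_0}(S_0^\sigma)+o_p(1). \tag{13}
$$
Permuting the noise does not change $F_0$, so Lemma 3 proves part 1.

*Power.* Under $P_0$, $F_0=\sqrt n\,M+E_n$ with $\|E_n\|_\infty=O_p(1)$. Since $M$ has no zero on the circle, $\|Mq\|\ge c\|q\|$ for some $c>0$. Write $\mathsf P_M$ also for $I\otimes\mathsf P_M$.

Any $Z$ can be written as $\mathsf P_MZ+Mq_1$ with $\|q_1\|\le\|Z\|/c$. Taking $q=q_1/\sqrt n$ gives
$$
N_{F_0}(Z)\le\|\mathsf P_MZ\|+O_p(n^{-1/2})\|Z\|.
$$
Conversely, the minimizer $q$ satisfies $\|F_0q\|\le2\|Z\|$, and hence $\|q\|=O_p(n^{-1/2})\|Z\|$. Therefore
$$
N_{F_0}(Z)\ge\|\mathsf P_M(Z-F_0q)\|\ge\|\mathsf P_MZ\|-\|E_n\|_\infty\|q\|=\|\mathsf P_MZ\|-O_p(n^{-1/2})\|Z\|.
$$
By (13), $T_n=\|\mathsf P_MS_0\|+o_p(1)$, and likewise for $T_n^\sigma$. Since $\mathsf P_MM=0$, we have $\mathsf P_M\Gamma_0=\Gamma$. Lemma 4 and (B1) now show that, under $P_{n,h}$, $T_n$ converges in law to $\|\mathbb H+\mathbb E_0[h\Gamma]\|$. They also show that the permutation law converges to that of $\|\mathbb H\|$.

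Let $z_0$ be a zero of $M$ in the disc. As $e^{z_0y}\ne0$, the centered variable $\mathsf P_M\varphi(\epsilon)$ never vanishes, and so $\mathbb H\not\equiv0$. Both limit laws are therefore continuous, and the formula for the power follows.

Integration by parts gives
$$
\mathbb E_f[\varsigma(\epsilon)e^{z\epsilon}]=zM'(z). \tag{14}
$$
The drift of a scale alternative is thus $\tfrac12\operatorname{Cov}_0\{\gamma(X),\varphi_k(X)\}\otimes\mathsf P_M(zM')$. The first factor is nonzero because $k$ is characteristic. Since $z_0\ne0$, the function $zM'$ vanishes at $z_0$ to lower order than $M$ does. It does not belong to $M\mathcal H_\rho$, so the second factor is nonzero. ∎

## F Identification of the surviving subspace

**Proof of Theorem 3.** By Theorems 1 and 2, it suffices to verify Assumption 2 and the inclusion $\mathcal A_f\subseteq\mathcal E_f$. Let $\psi\in\mathcal A_f$.

*Case (L).* After rescaling, $f(y)=e^{-|y|}/2$, and $\ell_a\le e^{|a|}$. Since $\psi*f=0$, we have $\psi=(1-\partial^2)(\psi*f)=0$ in the sense of distributions.

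*Case (G).* Write $f=\sum_{j=1}^r\pi_jf_*(\cdot-\mu_j)$, where $f_*$ is a centered Gaussian density, $\pi_j>0$ and $\mu_1<\dots<\mu_r$. For bounded $a$ we have $\ell_a(y)\le Ce^{C|y|}$, which gives Assumption 2.

The function $\sum_j\pi_j\psi(\cdot+\mu_j)$ lies in $L^2(f_*)$ and integrates to zero against every translate of $f_*$. By completeness of the normal location family,
$$
\sum_j\pi_j\psi(y+\mu_j)=0\quad\text{for almost every }y. \tag{15}
$$
If $r=1$, then $\psi=0$. Suppose $r\ge2$, and let $v$ be any locally square-integrable solution of (15).

Take an interval containing $[\mu_1,\mu_r]$ and extend it at either end by $\min(\mu_2-\mu_1,\mu_r-\mu_{r-1})$. Solving (15) for its first or last term shows that the $L^2$ norm of $v$ grows by at most a constant factor. The norm thus grows at most exponentially with the length of the interval. As $f$ has Gaussian tails,
$$
\|v\|_{L^2(f)}\le C\|v\|_{L^2[\mu_1,\mu_r]}. \tag{16}
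$$

Mollifications of $\psi$ are continuous solutions of (15), and they converge to $\psi$ locally in $L^2$. By (B3), each is a locally uniform limit of linear combinations of solutions $y^je^{zy}$. By (16), both approximations hold in $L^2(f)$.

If $y^je^{zy}$ solves (15), then so does $y^ie^{zy}$ for $i\le j$, by translation invariance. Integrating (15) against $f_*$ shows that all of these have mean zero under $f$. They are therefore null exponentials. Taking real parts gives $\psi\in\mathcal E_f$.

*Case (P).* Here $\ell_a\le C(1+|a|)^\nu$, which gives Assumption 2. It also shows that translations form a strongly continuous group on $L^2(f)$, with polynomially bounded norms, which preserves $\mathcal A_f$.

Convolve $\psi$ with an approximate identity of real Schwartz functions whose Fourier transforms have compact support. The resulting functions lie in $\mathcal A_f$ and converge to $\psi$ in $L^2(f)$. By Cauchy–Schwarz, each is $O((1+|y|)^{\nu/2})$. We may therefore assume that $\psi$ has this growth, and that its distributional Fourier transform $\widehat\psi$ has compact support.

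Let $\check f(y)=f(-y)$. This function belongs to $L^1((1+|y|)^{\nu/2}dy)$, its Fourier transform is the characteristic function of $f$, and $\psi*\check f=0$. Let $\theta\in C_c^\infty$ be supported away from the zeros of the characteristic function. By (B4), $\theta$ is the Fourier transform of $\check f*\kappa$ for some $\kappa$ in the same weighted space. Fubini's theorem gives
$$
\psi*(\check f*\kappa)=(\psi*\check f)*\kappa=0,
$$
so $\theta\widehat\psi=0$.

Thus $\widehat\psi$ is supported on finitely many points, and $\psi(y)=\sum_tp_t(y)e^{\mathrm{i}ty}$ for finitely many real $t$ and polynomials $p_t$. The complex span of the translates of $\psi$ contains each $y^je^{\mathrm{i}ty}$ with $j\le\deg p_t$. These functions therefore have mean zero and lie in $L^2(f)$. The latter means $2j<\nu-1$, so they also lie in $L^p(f)$ for some $p>2$. Hence $\psi\in\mathcal E_f$. ∎

**Proof of Corollary 1.** The preceding proof shows that $\mathcal A_f=\{0\}$ for Gaussian and Laplace densities. A Student density is a scale mixture of centered Gaussians, so its characteristic function is positive. Case (P) then gives $\mathcal A_f=\{0\}$. This proves part 1.

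For part 2, Young's inequality gives $|M(z)|\le C\exp(|z|^{1+1/\eta})$, so $M$ is entire of finite order. By (B5) it has a zero $z_0\ne0$, say of order $r$. Then $y^{r-1}e^{z_0y}$ is a null exponential. Differentiating (14) $r-1$ times gives
$$
\mathbb E_f[\varsigma(\epsilon)\,\epsilon^{r-1}e^{z_0\epsilon}]=z_0M^{(r)}(z_0)\ne0 .
$$
Hence $\Pi_{\mathcal E}h\ne0$, and Theorem 2 applies. ∎

**Proof of Corollary 2.** The sets $\mathcal Q_n$ of Lemma 1 eventually lie in $\mathcal S(s,B)$. The proof of Theorem 1 therefore gives the upper bound.

For attainment, reserve $n'=\lceil\sqrt n\rceil$ observations. Partition the cube into $L\asymp\log n$ congruent cubes. On each cube $I$, put
$$
\widehat m=\frac L{n'}\sum_{i\le n'}Y_i\mathbf 1\{X_i\in I\}.
$$
Its expectation is the cellwise average of $m_P$. This average converges to $m_P$ in $L^2$ uniformly over $\mathcal S(s,B)$, because the Sobolev ball is compact in $L^2$. The integrated variance is at most $CL/n'$. Hence, for some $\delta_n\to0$, we have $\|\widehat m-m_P\|_2\le\delta_n/2$ with probability tending to one, uniformly over $\mathcal S(s,B)$.

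Under $P_0$, the variances of the $L$ values of $\widehat m$ sum to $O(L^2/n')$. So $\|\widehat m\|_\infty\le\|m_0\|_\infty+1$ with probability tending to one. The bounds on $\|\widehat m\|_\infty$ and $\|\widehat m-m_0\|_2$ persist under $P_{n,h}$ by contiguity.

Apply a test from the proof of Theorem 2 to the other $n-n'\sim n$ observations. It is a fixed function of covariates and residuals. Its size and power bounds hold along every deterministic sequence of first stages obeying the bounds just established, and hence uniformly over such first stages. Conditioning on $\widehat m$ and using $\mathcal A_f=\mathcal E_f$ completes the proof. ∎

## G Proofs for the examples

**Proof of Proposition 1.** Put $g=\gamma\wedge\lambda$, so that $\gamma=g+(\gamma-\lambda)_+$ and $h=\gamma(x)(y^2-1)/2$.

*Upper bound.* As $a\to0$,
$$
\frac{\ell_a+\ell_{-a}-2}{2a^2}\to\frac{y^2-1}2\quad\text{in }L^2(f).
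$$
Choose a continuous $\theta\ge0$ that is close to $(\gamma-\lambda)_+$ in $L^2$ and has $\int\theta<c^2$. In Lemma 1 take the shifts $\pm a$ with $a$ small, each with weight $\theta/(2a^2)$. Take $b$ close to $(\mathbb E_0g)(y^2-1)/2$.

Then $\mathcal Q_n\subset\mathcal N_n$ for large $n$. Moreover $h-u$ can be made arbitrarily close to $(g-\mathbb E_0g)(y^2-1)/2$, whose squared norm is $\operatorname{Var}_0(g)/2$. Lemma 1 gives the upper bound.

*Attainment.* We may assume $\operatorname{Var}_0(g)>0$. Apply Appendix D with $\varphi=(1,y,y^2)^\top$, $w=C(1+|y|)^2$, $p=3$ and $K>\mathbb E_fw^3$. Define
$$
T_n=\frac1{\sqrt n}\sum_ig_iR_i^2-(\lambda-\mathbb P_ng)\{c^2+\sqrt n(\mathbb P_nR)^2\},\qquad T_n^\sigma=\frac1{\sqrt n}\sum_ig_iR_{\sigma(i)}^2 .
$$
Reject when $G_n$ holds and $\mathbb P_\sigma(T_n^\sigma\ge T_n-\tau)\le\alpha$.

Take any sequence in $\mathcal N_n$ and work on $G_n$. Let $t_n=n^{-1/2}\sum_ig_i\epsilon_i^2$. Since $\sum_ig_i=0$, the third coordinate of (10) reads
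$$
\frac1{\sqrt n}\sum_ig_iR_i^2=t_n+\frac1{\sqrt n}\sum_ig_i(\Delta_i+\mathbb P_n\epsilon)^2+o_p(1).
$$
Here $g_i\le\lambda-\mathbb P_ng$, and this upper bound is nonnegative and bounded. Also
$$
\frac1n\sum_i(\Delta_i+\mathbb P_n\epsilon)^2\le\mathbb P_n\Delta^2+(\mathbb P_nR)^2 .
$$
By (8), $\max_i|\Delta_i|=O_p(n^{1/6})$. The truncated sum $n^{-1/2}\sum_i\Delta_i^2\mathbf 1\{|\Delta_i|\le n^{1/5}\}$ has mean at most $c^2+o(1)$ and variance at most $n^{2/5}\delta_n^2\to0$. Hence $\sqrt n\,\mathbb P_n\Delta^2\le c^2+o_p(1)$, and so $T_n\le t_n+o_p(1)$. By (11) and Lemma 3, the test is valid.

Since $g=\lambda$ wherever $\gamma>\lambda$,
$$
\operatorname{Cov}_0(g,\gamma)=\operatorname{Var}_0(g)+(\lambda-\mathbb E_0g)c^2 .
$$
By Lemma 4 and (B1), under $P_{n,h}$ the statistic $T_n$ converges in law to $N(\operatorname{Var}_0g,\,2\operatorname{Var}_0g)$. The permutation law converges to $N(0,2\operatorname{Var}_0g)$. Letting $\tau\to0$ gives the result. ∎

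**Proof of Proposition 2.** Let $\pi$ be the total variation distance between $F_{n,0}$ and $F_{n,1}$, so that $\pi\to0$. If $\pi=0$, the alternative is itself a null law. Otherwise, splitting off the common part gives
$$
F_{n,x}=(1-\pi)H+\pi H_x,\qquad \pi H_x\le|F_{n,0}-F_{n,1}|,
$$
for probability laws $H,H_0,H_1$.

Divide the range of $T$ into $n^3$ equal intervals, and mark each independently with probability $\pi$. On an unmarked interval, let $Y-m_0(W)$ have law $H$ in both groups. On a marked interval $j$, let it equal a constant $a_{j,x}$ in group $x$, where the $a_{j,x}\sim H_x$ are drawn independently.

For every outcome of these draws, the residual has the centered version of $H$ on unmarked intervals and is zero on marked ones. The marks are common to the two groups, so the residual is independent of $X$.

Since $F_{n,0}$ is centered, $(1-\pi)\int y\,dH=-\pi\int y\,dH_0$. The regression function $m$ of the random null law therefore satisfies
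$$
\mathbb E\|m-m_0\|_2^2\le\frac{\pi^2}{1-\pi}\int y^2dH_0+\pi\max_x\int y^2dH_x=o(\delta_n^2).
$$
By Markov's inequality, this law meets the error constraint with probability tending to one.

With probability at least $1-1/n$, no two of the $T_i$ share an interval. Given such covariates, the responses have the same joint law under the mixture of null laws as under the alternative. The power of a valid test is thus at most $\alpha+o(1)$. ∎
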